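# Weighted sums and generalized solutions in vector optimization: the role of a bounded base

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimization problems with values in the dual $Y$ of a separable Banach space, ordered by a pointed dual cone $\Lambda=K^*$. Kogut, Manzo and Nechay obtained generalized efficient solutions as minimizers of relaxed weighted sums when $K$ has non-empty algebraic interior. We extend their theorem to all cones $\Lambda$ with a bounded base, including the positive cones of $\ell^1$, of spaces of measures and of the trace class. Suppose that the admissible set is separable and that the strictly positive weighted sums are bounded below. Then, for all weights in a dense convex subcone of $K$ depending on the problem, every relaxed minimizer is a generalized solution in the sense of nets. No convexity, semicontinuity or coercivity is assumed. The condition on $\Lambda$ is exact: without a bounded base, there is a problem for which no strictly positive weight yields any generalized solution. When $K$ has empty interior, the selection of weights, the use of nets and the separability assumption are each unavoidable in general.

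**Key words.** Vector optimization, generalized efficient solutions, weighted sums, lower semicontinuous envelope, bounded base, weak-∗ topology.

## 1. Introduction

Our aim is to determine the ordering cones for which weighted sums produce generalized solutions of vector optimization problems with no convexity or semicontinuity. Let $Y=V^*$ be the dual of a separable Banach space, endowed with the weak-∗ topology $\tau$ and ordered by the dual cone $\Lambda=K^*$ of a cone $K\subset V$. Let $X_\partial$ be a subset of a Banach space $X$ with weak topology $\sigma$, and let $f:X_\partial\to Y$. Kogut, Manzo and Nechay [7] considered the problem
$$\text{Realize }\ \operatorname{Inf}^{\Lambda,\tau}_{x\in X_\partial}f(x),\tag{1.1}$$
in which one seeks the minimal elements of the $\tau$-closure of $f(X_\partial)$. Their main result [7, Theorem 4] is the inclusion
$$\bigcup_{\lambda\in K^\sharp}\operatorname*{Argmin}_{x\in X_\partial}\ \mathrm{sc}^-_\sigma f_\lambda(x)\subseteq \operatorname{GenEff}_{\sigma,\tau}(X_\partial;f;\Lambda).\tag{1.2}$$
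Here $K^\sharp$ is the set of strictly positive weights, $f_\lambda=\langle f(\cdot),\lambda\rangle$, and $\mathrm{sc}^-_\sigma$ denotes the lower semicontinuous envelope. They assume that $X$ is reflexive, $X_\partial$ is weakly compact, and the algebraic interior $\operatorname{cor}K$ is non-empty. The statement has to be read with all the envelopes finite-valued (see Example 2).

The hypothesis $\operatorname{cor}K\ne\emptyset$ makes $f$ norm bounded along minimizing sequences. It fails for the natural order of $\ell^1$ and of the space of measures on an open subset of $\mathbb R^d$. In these spaces it can happen that no weight in $K^\sharp$ has a minimizing sequence with bounded image.

Related work avoids this difficulty in other ways. Nonlinear scalarizations are used in [6, 8]. Theorems of Arrow–Barankin–Blackwell type, as presented in [2], concern compact or weakly compact convex sets, and Phelps's theorem on weak-∗ support points [9] also requires convexity. Stegall's principle [12] dispenses with convexity but needs boundedness or coercivity. The existence theorems in [5] for nonconvex sets assume weak compactness of the set or of a section. We know of no earlier result that treats unmodified weighted sums without convexity or a compactness condition of this kind in the objective space.

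We show that the decisive condition is that $\Lambda$ have a *bounded base*. Under this condition, for separable $X_\partial$ and weighted sums that are bounded below, (1.2) holds with $K^\sharp$ replaced by a convex subcone that is dense in $K$, and with generalized solutions defined by nets (Theorem 2). In fact, for any σ-compact family of weights $\mu$, there is one direction $e$ such that all the weights $\mu+ce$, $c>0$, have this property. If moreover $X_\partial$ is weakly compact and the epigraph of $f$ is sequentially closed, the minimizers are efficient solutions (Corollary 1).

If $\Lambda$ has no bounded base, all weights can fail simultaneously (Proposition 2). If $\operatorname{cor}K=\emptyset$, the successful weights may form a meagre set, nets cannot in general be replaced by sequences, and separability cannot be omitted (Proposition 3 and Example 3). Corollary 2 collects these facts into a classification of ordering cones. For reflexive $V$, a bounded base is equivalent to $\operatorname{cor}K\neq\emptyset$. Thus the positive result is new for non-reflexive objective spaces, while for reflexive ones we prove that the hypothesis of [7] cannot be weakened.

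## 2. Notation and Preliminaries

Throughout, $X$ is a real Banach space with weak topology $\sigma$, and $X_\partial\subset X$ is non-empty. The real Banach space $V$ is separable, and $Y=V^*$ carries the weak-∗ topology $\tau$. The closed unit balls are $B_V$ and $B_Y$. We write $\tau_c$ for the topology on $Y$ of uniform convergence on norm compact subsets of $V$. A subset of $V$ is called *σ-compact* if it is a countable union of norm compact sets; this term does not refer to the topology $\sigma$.

We use the following standard facts (see, for instance, [4]).

* **(S1)** (Eberlein–Šmulian) Weak compactness and weak sequential compactness coincide. Each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set. A separable weakly compact set is weakly metrizable.
* **(S2)** The balls $nB_Y$ are $\tau$-compact and $\tau$-metrizable, and $\tau=\tau_c$ on them. A set $P\subset Y$ is $\tau_c$-closed if and only if every $P\cap nB_Y$ is $\tau$-closed (Banach–Dieudonné).
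* **(S3)** Every compact subset of $V$ lies in the closed convex hull of a null sequence, and its closed absolutely convex hull is compact.

Let $K\subset V$ be a closed convex cone, and put
$$\Lambda=\{y\in Y:\langle y,k\rangle\ge0\ \ \forall k\in K\},\qquad K^\sharp=\{\lambda\in K:\langle y,\lambda\rangle>0\ \ \forall y\in\Lambda\setminus\{0\}\}.$$
We assume that $\Lambda$ is pointed and $\Lambda\neq\{0\}$. We write $y\le_\Lambda z$ if $z-y\in\Lambda$, and $[0,b]=\Lambda\cap(b-\Lambda)$.

If $\{k_j\}$ is dense in $K\cap B_V$, then
$$\lambda^0=\sum_{j\ge1}2^{-j}k_j\tag{2.1}$$
belongs to $K^\sharp$. Indeed, an element of $\Lambda$ that vanishes at $\lambda^0$ vanishes on $K$, and so lies in $\Lambda\cap(-\Lambda)$. Clearly $K+K^\sharp\subset K^\sharp$. By Baire's theorem $\operatorname{cor}K=\operatorname{int}K$. If this set is non-empty, it equals $K^\sharp$ by the separation theorem.

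**Definition 1.** The cone $\Lambda$ *has a bounded base* if there is $\gamma\ge1$ such that
$$\sum_{j=1}^n\|y_j\|\le\gamma\Big\|\sum_{j=1}^ny_j\Big\|\qquad\text{for all }n\in\mathbb N,\ y_1,\dots,y_n\in\Lambda.\tag{2.2}$$

Condition (2.2) says that $0$ is not in the norm closed convex hull of the unit vectors of $\Lambda$. By separation, it is equivalent to the usual requirement that some $\varphi\in Y^*$ satisfy $\varphi(y)\ge\|y\|$ on $\Lambda$. One can choose $\varphi$ in $V$ exactly when $\operatorname{int}K\ne\emptyset$.

**Example 1.** The following cones satisfy (2.2) with $\gamma=1$, although $\operatorname{cor}K=\emptyset$:

* $\Lambda=\ell^1_+$, with $V=c_0$;
* the finite non-negative Radon measures on a non-empty open set $\Omega\subset\mathbb R^d$, with $V=C_0(\Omega)$;
* the positive trace class operators on $\ell^2$, with $V$ the space of compact self-adjoint operators.

The cones $\ell^p_+$ and $L^p_+(0,1)$, $1<p\le\infty$, have no bounded base.

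The next lemma is known from the work of Asimow [1] and Wickstead [13]. We include a proof of the form that we need.

**Lemma 1.** *Assume (2.2). For every compact set $Q\subset B_V$ there is $u\in K$ with $\|u\|\le6\gamma$ and $u\pm v\in K$ for all $v\in Q$.*

*Proof.* First let $v_1,\dots,v_n\in B_V$. We claim that $(v_1,\dots,v_n)$ lies in the closure of the convex set
$$A=\{(u-q_1,\dots,u-q_n):\|u\|\le\gamma,\ q_j\in K\}\subset V^n.$$
Otherwise there are $y_1,\dots,y_n\in Y$ with $\sum_j\langle y_j,v_j\rangle>\sup_{a\in A}\sum_j\langle y_j,a_j\rangle$. Finiteness of the supremum forces $y_j\in\Lambda$. The supremum then equals $\gamma\|\sum y_j\|\ge\sum\|y_j\|$, a contradiction.

Starting from $v_j^0=v_j$, we can therefore choose successively $u^l\in\gamma B_V$ and $v_j^{l+1}\in B_V$ with $u^l-v_j^l+\frac12v_j^{l+1}\in K$. Multiply by $2^{-l}$ and sum over $l\ge0$. This gives an element $u$ with $\|u\|\le2\gamma$ and $u-v_j\in K$ for all $j$.

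Now put $Q'=Q\cup(-Q)\cup\{0\}$, and choose finite $2^{-l}$-nets $N_l\subset Q'$ with $N_0=\{0\}$. Each $v\in Q'$ is a sum $\sum_{l\ge1}d_l$, where $d_l$ belongs to the finite set $D_l=(N_l-N_{l-1})\cap3\cdot2^{-l}B_V$. By the first part there are $u_l$ with $\|u_l\|\le6\gamma2^{-l}$ and $u_l-D_l\subset K$. Then $u=\sum_{l\ge1}u_l$ satisfies $\|u\|\le 6\gamma$ and $u-Q'\subset K$. ∎

## 3. Generalized solutions and obstructions to their scalarization

Let $f:X_\partial\to Y$. Denote by $\operatorname{Inf}f$ the set of $\Lambda$-minimal elements of $\operatorname{cl}_\tau f(X_\partial)$.

**Definition 2** (see [7]). A point $x\in X_\partial$ is a *$(\Lambda,\tau)$-efficient solution* of (1.1) if $f(x)\in\operatorname{Inf}f$. It is a *$(\sigma,\tau)$-generalized solution* if there are a sequence $\{x_k\}\subset X_\partial$ and $\xi\in\operatorname{Inf}f$ such that $x_k\xrightarrow{\sigma}x$ and $f(x_k)\xrightarrow{\tau}\xi$. We denote these solution sets by $\operatorname{Eff}(f)$ and $\operatorname{GenEff}(f)$.

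Since $\operatorname{Inf}f$ is defined through a topological closure, it is natural to allow nets as well.

**Definition 3.** A point $x\in X_\partial$ is a *generalized solution in the sense of nets* if $(x,\xi)$ lies in the $\sigma\times\tau$-closure of the graph of $f$ for some $\xi\in\operatorname{Inf}f$. We denote the set of these points by $\operatorname{NetEff}(f)$.

We have $\operatorname{Eff}(f)\subseteq\operatorname{GenEff}(f)\subseteq\operatorname{NetEff}(f)$, with equality throughout if the graph is closed.

For $v\in V$ put
$$f_v(x)=\langle f(x),v\rangle,\qquad m(v)=\inf_{x\in X_\partial}f_v(x),\qquad D=\{v\in V:m(v)>-\infty\}.$$
The function $m$ is upper semicontinuous, positively homogeneous and superadditive, hence concave. It is bounded above on bounded sets. Our only hypothesis on $f$ will be
$$m(\lambda)>-\infty\qquad\text{for all }\lambda\in K^\sharp.\tag{H}$$
It holds if $f$ is bounded below with respect to $\Lambda$. It is a weak form of the dual cone-boundedness studied in [3].

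For $\lambda\in D$, the envelope $\mathrm{sc}^-_\sigma f_\lambda$ is the greatest $\sigma$-lower semicontinuous minorant of $f_\lambda$ on $X_\partial$, and its infimum is $m(\lambda)$. Hence
$$\operatorname{Sol}(\lambda):=\operatorname*{Argmin}_{X_\partial}\mathrm{sc}^-_\sigma f_\lambda=X_\partial\cap\bigcap_{\varepsilon>0}\operatorname{cl}_\sigma\{f_\lambda\le m(\lambda)+\varepsilon\}.$$
In other words, $\operatorname{Sol}(\lambda)$ consists of the $\sigma$-limits in $X_\partial$ of minimizing nets for $f_\lambda$. It is non-empty if $X_\partial$ is weakly compact.

**Lemma 2.** *If $\lambda\in K^\sharp$, $\xi\in\operatorname{cl}_\tau f(X_\partial)$ and $\langle\xi,\lambda\rangle\le m(\lambda)$, then $\langle\xi,\lambda\rangle=m(\lambda)$ and $\xi\in\operatorname{Inf}f$.*

*Proof.* We have $\langle y,\lambda\rangle\ge m(\lambda)$ on $\operatorname{cl}_\tau f(X_\partial)$, whereas $y\le_\Lambda\xi$ and $y\ne\xi$ imply $\langle y,\lambda\rangle<\langle\xi,\lambda\rangle$. ∎

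We first recover (1.2).

**Proposition 1.** *Let $X_\partial$ be weakly compact and $\lambda\in K^\sharp\cap\operatorname{cor}D$. Then $\emptyset\ne\operatorname{Sol}(\lambda)\subseteq\operatorname{GenEff}(f)$. If $\operatorname{cor}K\neq\emptyset$ and (H) holds, this applies to every $\lambda\in K^\sharp$.*

*Proof.* Let $x\in\operatorname{Sol}(\lambda)$. The point $(x,m(\lambda))$ lies in the weak closure of the relatively weakly compact set
$$\{(x',f_\lambda(x')):f_\lambda(x')\le m(\lambda)+1\}\subset X\times\mathbb R.$$
By (S1) there is a sequence $x_k\xrightarrow{\sigma}x$ with $f_\lambda(x_k)\to m(\lambda)$. Given $v\in V$, choose $t>0$ with $\lambda\pm tv\in D$. Then
$$\pm t\langle f(x_k),v\rangle\le f_\lambda(x_k)-m(\lambda\mp tv).$$
By the Banach–Steinhaus theorem $\{f(x_k)\}$ is bounded. A subsequence $\tau$-converges to some $\xi$, and $\xi\in\operatorname{Inf}f$ by Lemma 2. For the last assertion, note that $K^\sharp=\operatorname{int}K\subset\operatorname{int}D$. ∎

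**Remark 1.** In [7] the cone $K$ is not required to be closed. Passing to $\operatorname{cl}K$ preserves $\Lambda$ and enlarges $K^\sharp$. If $\operatorname{cor}K\ne\emptyset$, it also preserves (H). Indeed, the convex $F_\sigma$ set $D$ then has an interior point by Baire's theorem, so $\operatorname{int}D=\operatorname{int}\operatorname{cl}D\supset\operatorname{int}\operatorname{cl}K$. Thus Proposition 1 covers the setting of [7] under (H).

The proof in [7] passes from an upper bound on $\langle f(x_k),\lambda\rangle$ to an order bound on $f(x_k)$. This step is not valid in general, and (H) cannot simply be dropped from (1.2).

**Example 2.** Let $X_\partial=[0,1]$ and $K=\Lambda=\mathbb R^2_+$. Put $f(x)=(-1/x,\ 1/x+x)$ for $x>0$, and $f(0)=(0,3)$. For $\lambda=(1,1)$ we have $\mathrm{sc}^-_\sigma f_\lambda(x)=x$, so $\operatorname{Sol}(\lambda)=\{0\}$. The graph is closed, and $f(0)$ is not minimal because $f(1)=(-1,2)$. Hence $0\notin\operatorname{NetEff}(f)$.

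We now turn to the obstructions caused by the cone. Let
$$T=\{0\}\cup\{1/n:n\in\mathbb N\}\subset\mathbb R.$$
Every mapping $f:T\to\Lambda$ satisfies (H). Below, a cluster point of a sequence means a limit of a subnet.

**Lemma 3.** *Let $\{y_n\}\subset\Lambda$ have no $\tau$-cluster point, and let $b\in\Lambda\setminus\{0\}$. Put $f(1/n)=y_n$ and $f(0)=y_1+b$. Then $f:T\to\Lambda$ has closed graph and $\tau$-closed image, and $0\notin\operatorname{NetEff}(f)$. If $\lambda\in K^\sharp$ and $\inf_n\langle y_n,\lambda\rangle$ is not attained, then $f_\lambda$ has no minimizer and $\operatorname{Sol}(\lambda)=\{0\}$.*

*Proof.* If $x_\alpha\to0$ and $f(x_\alpha)$ $\tau$-converges, then $x_\alpha=0$ eventually, since otherwise the limit would be a cluster point of $\{y_n\}$. The other points of $T$ are isolated. So the graph is closed, and the image is closed because $T$ is compact. The value $f(0)$ is not minimal, whence $0\notin\operatorname{NetEff}(f)$.

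For $\lambda$ as in the statement, $f_\lambda>m(\lambda)$ on $T$. The envelope equals $f_\lambda$ at isolated points, so the non-empty set $\operatorname{Sol}(\lambda)$ is $\{0\}$. ∎

**Proposition 2.** *If $\Lambda$ has no bounded base, there is $f:T\to\Lambda$ with closed graph and $\tau$-closed image such that, for every $\lambda\in K^\sharp$, the function $f_\lambda$ has no minimizer and*
$$\operatorname{Sol}(\lambda)\cap\operatorname{NetEff}(f)=\emptyset.$$

*Proof.* By Lemma 3, it suffices to find a sequence in $\Lambda$ without $\tau$-cluster points on which no $\lambda\in K^\sharp$ attains its infimum.

*Case 1: every interval $[0,b]$ is norm bounded.* Since (2.2) fails with $\gamma=n2^n$, there is a finite set $E_n\subset\Lambda$ of vectors of norm $n$ having a convex combination $\bar z_n$ with $\|\bar z_n\|\le2^{-n}$. Fix $b\in\Lambda\setminus\{0\}$. For $n\ge1$ and $s=(z_1,\dots,z_n)\in E_1\times\dots\times E_n$ put
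$$y_s=z_1+\dots+z_n+\sum_{j>n}\bar z_j+2^{-n}b\in\Lambda.$$
Enumerate the indices $s$ to obtain a sequence. A convex combination of the points $y_{(s,z)}$, $z\in E_{n+1}$, equals $y_s-2^{-n-1}b$. Hence no $y_s$ minimizes any $\lambda\in K^\sharp$.

Suppose that a subnet $\tau$-converges to $y$. We may take it to be universal. There are finitely many indices of each length, so the lengths tend to infinity along the subnet. For each $j$, the $j$th entry is eventually equal to a fixed $z_j\in E_j$. Since $\Lambda$ is $\tau$-closed, $z_j\in[0,y]$ for all $j$. This contradicts $\|z_j\|=j$.

*Case 2: some interval $[0,b]$ is unbounded.* We construct $\tau$-closed sets $I_n=a_n+[0,\rho_nb]$, starting with $a_0=0$ and $\rho_0=1$. Given $I_{n-1}$, choose
$$a_n\in a_{n-1}+[0,\tfrac12\rho_{n-1}b]\quad\text{with}\quad\|a_n\|>n.$$
The $\tau$-compact sets $(a_n+[0,\rho b])\cap nB_Y$ decrease as $\rho\downarrow0$. Their intersection is empty, since $\bigcap_{\rho>0}[0,\rho b]=\{0\}$. Hence we can choose $0<\rho_n\le\rho_{n-1}/4$ with $I_n\cap nB_Y=\emptyset$.

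Then $I_n\subset I_{n-1}$, and the points $y_n=a_n+\rho_nb\in I_n$ satisfy $y_n\le_\Lambda y_{n-1}-\frac14\rho_{n-1}b$. So $\langle y_n,\lambda\rangle$ is strictly decreasing for each $\lambda\in K^\sharp$. A cluster point of $\{y_n\}$ would belong to $\bigcap_nI_n=\emptyset$. ∎

In Case 1, which includes $\ell^p_+$ and $L^p_+(0,1)$ for $1<p\le\infty$, only finitely many values of $f$ lie below any given value. So efficient solutions exist, although no weight in $K^\sharp$ finds one.

**Proposition 3.** *Let $\operatorname{cor}K=\emptyset$.*

*(a) There is $f:T\to\Lambda$ with closed graph for which the set $\{\lambda\in K^\sharp:\operatorname{Sol}(\lambda)\cap\operatorname{NetEff}(f)\ne\emptyset\}$ is meagre in $K$.*

*(b) There is $f:T\to\Lambda$ with $\operatorname{Inf}f=\{0\}$ and $\operatorname{GenEff}(f)=\emptyset$.*

*Proof.* Let $\lambda\in K^\sharp$. It is a limit of points outside $K$. Separating these points from $K$, we find $z_n\in\Lambda$ with
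$$\|z_n\|=1,\qquad4^n\langle z_n,\lambda\rangle\to0.\tag{3.1}$$
Every $\tau$-cluster point of $\{z_n\}$ lies in $\Lambda$ and vanishes at $\lambda$. Hence $z_n\xrightarrow{\tau}0$.

The sequence $y_n=4^nz_n$ has no $\tau$-cluster point, by the following gliding hump argument (compare [11]). Choose $v_n\in B_V$ with $\langle z_n,v_n\rangle\ge2/3$. Then choose signs $\epsilon_n$ successively so that $\epsilon_n\langle z_n,\sum_{j<n}\epsilon_j3^{-j}v_j\rangle\ge0$. For $v=\sum_j\epsilon_j3^{-j}v_j$ we get $|\langle z_n,v\rangle|\ge3^{-n}(\frac23-\frac12)$, so $|\langle y_n,v\rangle|\to\infty$.

For the rest of the proof, take (3.1) with the weight $\lambda^0$ from (2.1).

(a) We have $0\le\langle y_n,k_j\rangle\le2^j\langle y_n,\lambda^0\rangle\to0$. Thus the $G_\delta$ set
$$R=\{\mu\in K:\inf_n\langle y_n,\mu\rangle=0\}$$
contains all positive multiples of the $k_j$, and is dense in $K$. For $\mu\in R\cap K^\sharp$ the infimum is not attained. Now apply Lemma 3.

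(b) We adapt von Neumann's classical example. Let $f$ map $T$ onto $S=\{z_n+nz_l:n,l\in\mathbb N\}\subset\Lambda$. Letting first $l\to\infty$ and then $n\to\infty$ shows that $0\in\operatorname{cl}_\tau S$. Hence $\operatorname{Inf}f=\{0\}$.

A $\tau$-convergent sequence in $S$ is bounded. Since $\|z_n+nz_l\|\ge n-1$, it involves only finitely many values of $n$. As $\langle z_n+nz_l,\lambda^0\rangle\ge\langle z_n,\lambda^0\rangle>0$, its limit is not $0$. ∎

The last example concerns non-separable admissible sets.

**Example 3.** Let $\operatorname{cor}K=\emptyset$, and let $X$ be a Hilbert space with orthonormal basis $\{h_\lambda:\lambda\in K^\sharp\}$. Put
$$T_\lambda=\{(1+t)h_\lambda:t\in T\},\qquad X_\partial=\{0\}\cup\bigcup_{\lambda\in K^\sharp}T_\lambda.$$
A sequence in $X_\partial$ has either a subsequence in one $T_\lambda$ or a weakly null subsequence. So $X_\partial$ is weakly compact. Each $T_\lambda$ is relatively weakly open and homeomorphic to $T$.

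Put $f(0)=0$. On $T_\lambda$, let $f$ be the mapping of Lemma 3 for the sequence $4^nz_n$ given by (3.1) for this $\lambda$. Then $\operatorname{Inf}f=\{0\}$, $m(\lambda)=0$ and $h_\lambda\in\operatorname{Sol}(\lambda)$. The only point of the closure of the graph above $h_\lambda$ is $(h_\lambda,f(h_\lambda))$, and $f(h_\lambda)\ne0$. Hence $\operatorname{Sol}(\lambda)\not\subseteq\operatorname{NetEff}(f)$ for every $\lambda\in K^\sharp$.

## 4. Minimizing nets for cones with a bounded base

In this section we assume (2.2) and (H). In the example of Proposition 3(b), no weight in $K^\sharp$ has a minimizing sequence with bounded image. We therefore need a substitute for the Banach–Alaoglu argument of Proposition 1. We shall construct weights whose minimizing nets are asymptotically bounded, with a common bound, on each set of an increasing sequence of compact subsets of $B_V$.

**Lemma 4.** *There are a closed bounded convex set $U\subset K^\sharp$ and a number $N\ge0$ such that $m\ge-N$ on $U$ and, for every compact $Q\subset B_V$, the closed convex set*
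$$U_Q=\{u\in U:\ m(u+v)\ge-N\ \text{ and }\ m(u-v)\ge-N\ \text{ for all }v\in Q\}$$
*is non-empty.*

*Proof.* By (H), the closed sets $\{m\ge-n\}$, $n\in\mathbb N$, cover the complete metric space $\lambda^0+K$. By Baire's theorem, $m$ is bounded below on $\lambda^1+(K\cap\varepsilon B_V)$ for some $\lambda^1\in\lambda^0+K$ and $\varepsilon>0$. By homogeneity, there are $a\in K^\sharp$ and $N\ge0$ with
$$m\ge-N\quad\text{on}\quad a+\big(K\cap(6\gamma+1)B_V\big).$$
Put $U=a+(K\cap6\gamma B_V)$. If $u$ is given by Lemma 1, then $a+u\in U_Q$. ∎

Since $U_Q\cap U_{Q'}=U_{Q\cup Q'}$, the sets $U_Q$ have the finite intersection property. We use the convex analogue of an ultrafilter. By Zorn's lemma there is a family $\mathcal F$ of closed convex subsets of $U$ that contains all the $U_Q$ and is maximal with the finite intersection property. By maximality, $\mathcal F$ is closed under finite intersections, and it contains every closed convex subset of $U$ that meets all its members.

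For $\lambda\in K^\sharp$ and $s>0$ define
$$H(\lambda,s)=\inf_{F\in\mathcal F}\ \sup_{u\in F}\ m(\lambda+su).$$
This number is finite, because $U$ is bounded and $m(\lambda+su)\ge m(\lambda)-sN$ on $U$.

**Lemma 5.** *For each $\lambda\in K^\sharp$, the function $H(\lambda,\cdot)$ is concave on $(0,\infty)$. For every compact $L\subset K^\sharp$ and all $s,\delta>0$, there is $F\in\mathcal F$ such that*
$$|m(\lambda+su)-H(\lambda,s)|\le\delta\qquad\text{for all }\lambda\in L,\ u\in F.\tag{4.1}$$

*Proof.* Fix $\lambda$ and $s$. The set $\{u\in U:m(\lambda+su)\ge H(\lambda,s)-\delta\}$ is closed and convex, and it meets every member of $\mathcal F$. So it belongs to $\mathcal F$. Intersecting it with a member on which $m(\lambda+su)\le H(\lambda,s)+\delta$ proves (4.1) for $L=\{\lambda\}$. Thus $m(\lambda+su)\to H(\lambda,s)$ along the filter base $\mathcal F$. As a finite pointwise limit of concave functions, $H(\lambda,\cdot)$ is concave, and hence continuous, on $(0,\infty)$.

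Now let $L$ be compact and $\mu\in L$. Choose $\eta=\eta_\mu\in(0,s)$ with
$$|H(\mu,s\pm\eta)-H(\mu,s)|+N\eta\le\delta/4.$$
Put $Q=B_V\cap\eta^{-1}(L-\mu)$. Choose $F_\mu\in\mathcal F$ with $F_\mu\subset U_Q$ such that
$$|m(\mu+(s\pm\eta)u)-H(\mu,s\pm\eta)|\le\delta/4\qquad\text{for }u\in F_\mu.$$
Let $\lambda=\mu+\eta v$ with $v\in Q$, and let $u\in F_\mu$. We have
$$\lambda+su=\mu+(s-\eta)u+\eta(u+v),\qquad\mu+(s+\eta)u=\lambda+su+\eta(u-v).$$
Superadditivity of $m$ gives
$$m(\mu+(s-\eta)u)-N\eta\ \le\ m(\lambda+su)\ \le\ m(\mu+(s+\eta)u)+N\eta.$$
Hence $|m(\lambda+su)-H(\mu,s)|\le\delta/2$ on $F_\mu$. Passing to the limit along $\mathcal F$ gives $|H(\lambda,s)-H(\mu,s)|\le\delta/2$.

So the inequality in (4.1) holds for $u\in F_\mu$ and all $\lambda\in L$ with $\|\lambda-\mu\|<\eta_\mu$. Cover $L$ by finitely many of these balls and intersect the corresponding sets $F_\mu$. ∎

The direction $e$ in the next theorem is built as an infinite convex combination, a device familiar from proofs of James's theorem and of Simons's inequality [10].

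**Theorem 1.** *Assume (2.2) and (H). Let $C\subset K$ be non-empty and σ-compact, and let $P_1,P_2,\dots$ be compact subsets of $V$. Then there is $e\in K^\sharp$ with the following property. Let $\lambda=\mu+ce$ with $\mu\in C$ and $c>0$, and let $\{y_\alpha\}\subset f(X_\partial)$ be a net with $\langle y_\alpha,\lambda\rangle\to m(\lambda)$. Then there are a subnet $\{y_\beta\}$ and $\xi\in Y$ such that*
$$\langle\xi,\lambda\rangle\le m(\lambda)\qquad\text{and}\qquad\sup_{v\in P_n}|\langle y_\beta-\xi,v\rangle|\to0\quad\text{for every }n.$$

*Proof.* We proceed in five steps.

*Step 1. Preparations.* Replace $C$ by the σ-compact set $\{t\mu:t\ge0,\ \mu\in C\}$. By homogeneity it then suffices to treat $c=1$. Write $C=\bigcup_iC_i$ with increasing compact sets $C_i$.

By (S3), $P_n$ lies in the closed convex hull of a null sequence $\{v_{n,l}\}_l$. The set
$$P_n'=\{0\}\cup\{v_{n,l}/\|v_{n,l}\|^{1/2}:v_{n,l}\ne0\}$$
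is compact. Let $\{q_i\}$ be dense in $V$, and let $A_i$ be $i$ times the closed absolutely convex hull of
$$C_i\cup P_1'\cup\dots\cup P_i'\cup\{q_1,\dots,q_i\}.$$
The sets $A_i$ are compact and increasing, and their union is a dense linear subspace of $V$.

*Step 2. Construction of $e$.* Put $t_i=2^{-i}$ and $F_0=U$, and choose $w_1\in F_0$. Suppose that $i\ge1$ and that $F_{i-1}\in\mathcal F$ and $w_1,\dots,w_i\in U$ have been chosen. Put
$$p_i=\sum_{j=1}^it_jw_j,\qquad Q_i=B_V\cap\big(A_i+\operatorname{span}\{w_1,\dots,w_i\}\big).$$
The set $Q_i$ is compact, and $C_i+p_i$ is a compact subset of $K^\sharp$. By Lemma 5 there is $F_i\in\mathcal F$ with $F_i\subset F_{i-1}\cap U_{Q_i}$ such that
$$|m(\mu+p_i+su)-H(\mu+p_i,s)|\le t_i^2\quad\text{for }\mu\in C_i,\ u\in F_i,\ s\in\{\tfrac12t_i,\tfrac34t_i,t_i\}.\tag{4.2}$$
Choose any $w_{i+1}\in F_i$ and continue.

Define $e=\sum_{j\ge1}t_jw_j\in U\subset K^\sharp$. The sets $F_i$ are closed, bounded, convex and decreasing. Therefore
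$$e=p_i+t_iu_i,\qquad\text{where }u_i=\sum_{j>i}2^{i-j}w_j\in F_i.\tag{4.3}$$
From now on fix $i_0\ge 1$, $\mu\in C_{i_0}$ and $\lambda=\mu+e$.

*Step 3. A uniform bound for difference quotients.* For $i\ge i_0$ write $H_i(s)=H(\mu+p_i,s)$ and
$$d_i=\frac{H_i(t_i)-H_i(t_i/2)}{t_i/2}.$$
Let $s\in\{t_i/4,t_i/2\}$ and $u\in F_i$. Since $w_{i+1}\in F_i$ and $F_i$ is convex,
$$p_{i+1}+su=p_i+(t_i/2+s)u'\quad\text{for some }u'\in F_i.$$
Apply (4.2) to $u'$ and pass to the limit in $u$ along $\mathcal F$. We obtain
$$|H_{i+1}(s)-H_i(t_i/2+s)|\le t_i^2.$$
Consequently
$$d_{i+1}=\frac{H_{i+1}(t_i/2)-H_{i+1}(t_i/4)}{t_i/4}\le\frac{H_i(t_i)-H_i(3t_i/4)}{t_i/4}+8t_i\le d_i+8t_i,$$
where the last inequality is the concavity of $H_i$. Thus $d_i\le d_{i_0}+8$ for all $i\ge i_0$.

*Step 4. An estimate for almost minimizers.* Let $y\in f(X_\partial)$ and $i\ge i_0$, and put $g(y)=\langle y,\lambda\rangle-m(\lambda)$. By (4.3) and (4.2),
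$$\begin{aligned}\tfrac12t_i\langle y,u_i\rangle&=\langle y,\lambda\rangle-\langle y,\mu+p_i+\tfrac12t_iu_i\rangle\\&\le g(y)+m(\mu+p_i+t_iu_i)-m(\mu+p_i+\tfrac12t_iu_i)\\&\le g(y)+\tfrac12t_id_i+2t_i^2.\end{aligned}$$
Since $u_i\in U_{Q_i}$, we also have $|\langle y,v\rangle|\le\langle y,u_i\rangle+N$ for $v\in Q_i$. With $M=|d_{i_0}|+10+N$ this gives
$$\sup_{v\in Q_i}|\langle y,v\rangle|\le M+2^{i+1}g(y)\qquad\text{for all }y\in f(X_\partial),\ i\ge i_0.\tag{4.4}$$
The constant $M$ does not depend on $i$.

*Step 5. Passage to the limit.* The set $W=\bigcup_i(A_i+\operatorname{span}\{w_1,\dots,w_i\})$ is a dense subspace of $V$, and $W\cap B_V$ is the increasing union of the $Q_i$. Let $\{y_\beta\}$ be a universal subnet of $\{y_\alpha\}$. Since $g(y_\beta)\to0$, (4.4) yields
$$\limsup_\beta|\langle y_\beta,v\rangle|\le M\|v\|\qquad\text{for }v\in W.$$
Hence $\lim_\beta\langle y_\beta,v\rangle$ exists for $v\in W$ and defines a bounded linear functional on $W$. Let $\xi\in Y$ be its extension.

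Fix $n$. A positive multiple of $P_n'$ lies in some $Q_i$ with $i\ge i_0$. By (4.4) there is a constant $M_n$ such that, from some index $\beta$ onward,
$$|\langle y_\beta-\xi,v_{n,l}\rangle|\le M_n\|v_{n,l}\|^{1/2}\qquad\text{for all }l.$$
The right side tends to $0$ as $l\to\infty$. For fixed $l$, the left side tends to $0$ in $\beta$, because $v_{n,l}\in W$. So the convergence is uniform in $l$, and hence uniform on $P_n$.

Finally, $\mu+p_i\in W$, and
$$\langle y_\beta,\mu+p_i\rangle=\langle y_\beta,\lambda\rangle-t_i\langle y_\beta,u_i\rangle\le\langle y_\beta,\lambda\rangle+Nt_i.$$
Therefore $\langle\xi,\mu+p_i\rangle\le m(\lambda)+Nt_i$. Letting $i\to\infty$ gives $\langle\xi,\lambda\rangle\le m(\lambda)$. ∎

## 5. Scalarization of vector optimization problems and the classification of ordering cones

Theorem 1 gives convergence only on countably many prescribed compact sets. A Lindelöf argument shows that this is enough, and leads to our main result.

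**Theorem 2.** *Let $\Lambda$ have a bounded base, and let $f:X_\partial\to Y$ be any mapping satisfying (H). For every non-empty σ-compact set $C\subset K$ there is $e\in K^\sharp$ such that all the weights $\lambda=\mu+ce$, with $\mu\in C$ and $c>0$, have the following properties.*

*(a) The functional $\langle\cdot,\lambda\rangle$ attains its minimum over $\operatorname{cl}_\tau f(X_\partial)$ at a point of $\operatorname{Inf}f$. If $X_\partial$ is weakly compact, then $\operatorname{Sol}(\lambda)\cap\operatorname{NetEff}(f)\ne\emptyset$.*

*(b) If $X_\partial$ is separable, then for every $x\in\operatorname{Sol}(\lambda)$ there is $\xi\in\operatorname{Inf}f$ with $\langle\xi,\lambda\rangle=m(\lambda)$ such that $(x,\xi)$ lies in the $\sigma\times\tau_c$-closure of the graph of $f$.*

*In particular, for separable $X_\partial$ there is a convex cone $K_f\subset K^\sharp$ (without the origin), dense in $K$, such that*
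$$\bigcup_{\lambda\in K_f}\operatorname*{Argmin}_{x\in X_\partial}\ \mathrm{sc}^-_\sigma f_\lambda(x)\subseteq\operatorname{NetEff}(f).\tag{5.1}$$
*If $\operatorname{cor}K\ne\emptyset$ and $X_\partial$ is weakly compact, separable or not, then (5.1) holds with $K_f=K^\sharp$ and with $\operatorname{GenEff}(f)$ on the right.*

*Proof.* Call a set of the form
$$\{y\in Y:\sup_{v\in P}|\langle y-z,v\rangle|<1\},\qquad z\in Y,\quad P\subset V\text{ compact},$$
a *$P$-ball*. These sets form a base of $\tau_c$.

*Step 1. Choice of $e$.* By (S2), every subspace of $(Y,\tau_c)$ is a countable union of separable metrizable spaces, and so is Lindelöf. Hence the complement of $\operatorname{cl}_{\tau_c}f(X_\partial)$ is a countable union of $P$-balls.

Suppose that $X_\partial$ is separable, and let $G$ be the closure of the graph in $(X_\partial,\sigma)\times(Y,\tau_c)$. This product is the union of continuous images of the separable metrizable spaces $(X_\partial,\|\cdot\|)\times(nB_Y,\tau)$, $n\in\mathbb N$. So all its subspaces are Lindelöf. Hence the complement of $G$ is a countable union of sets $O\times J$, where $O$ is $\sigma$-open in $X_\partial$ and $J$ is a $P$-ball.

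Let $P_1,P_2,\dots$ include all the compact sets occurring in the first cover and, in the separable case, in the second. Take $e$ from Theorem 1, and let $\lambda=\mu+ce$.

*Step 2. Proof of (a).* Apply Theorem 1 to a sequence in $f(X_\partial)$ that is minimizing for $\lambda$. We obtain a subnet $\{y_\beta\}$ and a point $\xi$. If $\xi$ belonged to a ball of the first cover, then $y_\beta$ would eventually belong to it, which is impossible. Hence $\xi\in\operatorname{cl}_{\tau_c}f(X_\partial)\subset\operatorname{cl}_\tau f(X_\partial)$. By Lemma 2, $\xi\in\operatorname{Inf}f$ and $\langle\xi,\lambda\rangle=m(\lambda)$.

Choose a net with $f(x_\alpha)\xrightarrow{\tau}\xi$. It is minimizing for $f_\lambda$. If $X_\partial$ is weakly compact, the net has a $\sigma$-cluster point, and this point belongs to $\operatorname{Sol}(\lambda)\cap\operatorname{NetEff}(f)$.

*Step 3. Proof of (b).* Let $x\in\operatorname{Sol}(\lambda)$. Choose a net $x_\alpha\xrightarrow{\sigma}x$ with $f_\lambda(x_\alpha)\to m(\lambda)$, and apply Theorem 1 to $y_\alpha=f(x_\alpha)$. If the resulting pair $(x,\xi)$ belonged to a set $O\times J$ of the second cover, then $(x_\beta,f(x_\beta))$ would eventually belong to that set. This is impossible, so $(x,\xi)\in G$. In particular $\xi\in\operatorname{cl}_\tau f(X_\partial)$, and Lemma 2 completes the proof of (b).

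*Step 4. The dense cone.* Let $C$ be the convex cone generated by a dense sequence in $K$. It is σ-compact. The set $K_f=\{\mu+ce:\mu\in C,\ c>0\}$ is a convex cone contained in $K^\sharp$ and dense in $K$. Since $\tau_c$ is finer than $\tau$, (b) implies (5.1). The last assertion of the theorem is Proposition 1. ∎

The topology $\tau_c$ in (b) lets us return to the solution concepts of [7] under purely sequential hypotheses.

**Corollary 1.** *In Theorem 2, let $X_\partial$ be separable and weakly compact, and let $\lambda=\mu+ce$ with $\mu\in C$, $c>0$. Let $\Gamma$ be the set of $\sigma\times\tau$-limits of sequences in the graph of $f$.*

*(i) If $\Gamma$ or $\Gamma+(\{0\}\times\Lambda)$ is sequentially $\sigma\times\tau$-closed, then $\emptyset\ne\operatorname{Sol}(\lambda)\subseteq\operatorname{GenEff}(f)$.*

*(ii) If the graph of $f$ or its epigraph $\{(x,y):f(x)\le_\Lambda y\}$ is sequentially $\sigma\times\tau$-closed, then*
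$$\emptyset\ne\operatorname{Sol}(\lambda)=\operatorname*{Argmin}_{X_\partial}f_\lambda\subseteq\operatorname{Eff}(f).$$

*Proof.* We first show that a sequentially $\sigma\times\tau$-closed set $E\subset X_\partial\times Y$ is $\sigma\times\tau_c$-closed. By (S1) and (S2), each set $E\cap(X_\partial\times nB_Y)$ is compact. Let $(x,y)\notin E$. Choose a closed neighbourhood $O$ of $x$ in $X_\partial$ such that $O\times\{y\}$ misses $E$. Let $R$ be the projection of $E\cap(O\times Y)$ onto $Y$. Every $R\cap nB_Y$ is $\tau$-compact, so $R$ is $\tau_c$-closed by (S2). Thus $O\times(Y\setminus R)$ is a neighbourhood of $(x,y)$ that misses $E$.

The set $\operatorname{Sol}(\lambda)$ is non-empty by compactness. Let $x\in\operatorname{Sol}(\lambda)$, and take $\xi$ from Theorem 2(b). By the preceding paragraph, $(x,\xi)$ belongs to every sequentially closed set containing the graph.

In case (i) there is $\eta\le_\Lambda\xi$ with $(x,\eta)\in\Gamma$. Minimality of $\xi$ gives $\eta=\xi$, so $x\in\operatorname{GenEff}(f)$.

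In case (ii) we get $f(x)\le_\Lambda\xi$, and hence $f(x)=\xi$. So $x\in\operatorname{Eff}(f)$ and $f_\lambda(x)=m(\lambda)$. Conversely, every minimizer of $f_\lambda$ belongs to $\operatorname{Sol}(\lambda)$. ∎

We finish with the classification. Let $\mathcal P$ be the class of all problems (1.1) in which $X_\partial$ is separable and weakly compact and $f$ satisfies (H).

**Corollary 2.** *The following statements are equivalent.*

1. *The cone $\Lambda$ has a bounded base.*
2. *For every problem in $\mathcal P$, we have $\emptyset\ne\operatorname{Sol}(\lambda)\subseteq\operatorname{NetEff}(f)$ for all $\lambda$ in some convex subcone of $K^\sharp$ that is dense in $K$.*
3. *For every problem in $\mathcal P$, there is $\lambda\in K^\sharp$ with $\operatorname{Sol}(\lambda)\cap\operatorname{NetEff}(f)\ne\emptyset$.*
4. *On every non-empty $\tau$-closed subset of $\Lambda$, some $\lambda\in K^\sharp$ attains its infimum.*

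*The following stronger statements are also equivalent to one another.*

5. *$\operatorname{cor}K\ne\emptyset$.*
6. *For every problem in $\mathcal P$, the weights $\lambda\in K^\sharp$ with $\operatorname{Sol}(\lambda)\subseteq\operatorname{NetEff}(f)$ form a non-meagre subset of $K$.*
7. *Every problem in $\mathcal P$ has $\operatorname{GenEff}(f)\ne\emptyset$.*

*Proof.* Theorem 2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Theorem 2(a), applied with $X=Y$ to the identity mapping of a $\tau$-closed subset of $\Lambda$, gives 1 ⇒ 4. By Proposition 2, each of 3 and 4 implies 1.

If 5 holds, then $K^\sharp=\operatorname{int}K$ is non-meagre in $K$, and Proposition 1 gives 6 and 7. If 5 fails, then 6 and 7 fail by Proposition 3. ∎
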